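# The optimal trade-off between inner and outer products for indefinite least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-splitting preconditioners for indefinite least squares problems exchange products with the negative block of the data matrix for products with the positive block. We determine the best possible exchange for problems with a positive definite Hessian. The comparison is with all deterministic methods that access the matrix through products, in exact arithmetic and unrestricted dimension. For a matrix with $r$ row blocks and given bounds on the successive relative condition numbers, we prove an explicit lower bound on the worst-case error in terms of the numbers $N_1\ge\dots\ge N_r$ of products with the blocks. Nested Chebyshev iteration attains this bound exactly whenever each $N_{i+1}+1$ divides $N_i+1$. As the condition numbers tend to infinity, the $r$ counts can therefore be brought simultaneously within a factor $c_r$ of their separate minima, and no closer, where $c_2=\coth 1$ and $c_r\sim\sqrt{2r/3}$. For two blocks with an ill-conditioned positive block $A_1$, we construct a polynomial preconditioner from the shifted matrix $\alpha I+A_1^TA_1$. With an explicitly characterized shift, it is asymptotically optimal among the methods whose order of products is fixed in advance.

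*Keywords:* Indefinite least squares problem, Inner–outer iteration, Polynomial preconditioner, Matrix–vector complexity, Chebyshev iteration.

## 1. Introduction

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. If $X$ is symmetric positive definite (SPD), then $\|x\|_X=(x^TXx)^{1/2}$. We write $\sigma(X)$ for the spectrum, $e_t$ for a coordinate vector, and $T_d$ for the Chebyshev polynomial of degree $d$. A semicolon denotes vertical stacking.

We study the indefinite least squares (ILS) problem

$$
\min_{x\in\mathbb R^n}(b-Ax)^TH(b-Ax),\qquad A=(A_1;A_2),\quad H=\operatorname{diag}(I_p,-I_q). \tag{1}
$$

Put $P=A_1^TA_1$ and $S=P-A_2^TA_2$. We always assume that $S$ is SPD. The solution is then $x^*=S^{-1}A^THb$, and the objective at $x$ exceeds its minimum by $\|x-x^*\|_S^2$.

Direct methods for (1) were given by Chandrasekaran, Gu and Sayed [5] and by Bojanczyk, Higham and Patel [3]. For large problems, Xin and Meng [20] and Salkuyeh [18] apply GMRES to a three-by-three block system, with preconditioners that require a solve with $P$. Kaveh Shaldehi and Salkuyeh [12] replace $P$ by the better conditioned matrix $\hat P=\alpha I+P$ and solve the inner systems approximately by conjugate gradients. A related regularization is studied by Khatun [13].

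In the two best variants of [12], the nonunit eigenvalues of the preconditioned matrix are those of $\hat P^{-1}S$. An outer step uses all of $A$, whereas an inner step uses only $A_1$. The shift and the inner tolerance thus trade one kind of product for the other, and both are chosen heuristically in [12]. This raises the question treated here: *which numbers of products with $A_1$ and $A_2$ suffice for a given accuracy, if any method may be used?*

For a single matrix, the optimality of Chebyshev-type methods goes back to Nemirovsky and Yudin [16, 17]; see [6] for recent work. Inner tolerances have been analyzed for particular outer iterations by Golub and Overton [8], Giladi, Golub and Keller [7], Golub and Ye [9], and Güttel and Nyman [10]. These analyses do not exclude gains from warm starts, recycled subspaces, or a different outer method.

The closest results for two oracles are the sliding methods of Lan and Ouyang [15] and Kovalev et al. [14]. For (1), the method of [14] uses $O(\sqrt{\|A_i\|_2^2/\lambda_{\min}(S)})$ products with $A_i$ per digit when these ratios are large. Each count is optimal up to a constant for these parameters. Such bounds leave open whether the two counts actually compete, and how the loss depends on the number of blocks.

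Our main result, Theorem 3.3, gives an exact answer. For two blocks it reads as follows. Suppose that $K_1^{-1}I\preceq P\preceq I$ and $P\preceq K_2S$. Allow a deterministic method $kd-1$ products with $A_1$, of which $k-1$ may be products with all of $A$. Products with the transposes are not charged. Then the smallest worst-case value of $\|x-x^*\|_S/\|x^*\|_S$, over problems of all dimensions, is exactly

$$
\operatorname{sech}\left(2k\operatorname{artanh}\frac{\tanh\big(d\operatorname{artanh}K_1^{-1/2}\big)}{\sqrt{K_2}}\right). \tag{2}
$$

The method may decide adaptively when to use $A_2$. The theorem holds for any number $r$ of blocks, and hence for any chain of SPD preconditioners accessed through products. For large condition numbers it shows that the counts cannot all be optimal together, and that the unavoidable loss grows like $\sqrt r$.

We also treat the situation that motivates the shift, in which $P$ may be as ill-conditioned as $S$. Here we construct a new polynomial preconditioner and prove an asymptotically matching lower bound. This second lower bound requires the order of the products to be fixed in advance.

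The iteration that attains (2) is classical. It is Chebyshev polynomial preconditioning [11], nested as in the multilevel method of Axelsson and Vassilevski [2] and in the solvers of Spielman and Teng [19]. Our contribution is the proof that nothing does better. We use the resisting oracle of [17], with rotations as in [4]. Dividing a tridiagonal matrix between several oracles is familiar from [1]. The new ingredient is a family of rank-one downdates, placed at the moments when the method requests its expensive products, whose effects add exactly.

Section 2 defines the model and constructs the preconditioners. Section 3 proves the lower bounds. Section 4 derives the limiting trade-offs, and Section 5 concludes.

## 2. The polynomial preconditioners

### 2.1. Problem classes and methods

We allow the negative rows to be divided into several blocks. Thus $A=(A_1;\dots;A_r)$ and $H=\operatorname{diag}(I,-I,\dots,-I)$. Set

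$$
P_0=I,\qquad P_i=A_1^TA_1-\sum_{j=2}^iA_j^TA_j\quad(1\le i\le r),\qquad P=P_1,\quad S=P_r .
$$

For $K_1,\dots,K_r>1$, the class $\mathcal C(K_1,\dots,K_r)$ consists of the problems, of all dimensions, that satisfy

$$
K_i^{-1}P_{i-1}\preceq P_i\preceq P_{i-1},\qquad i=1,\dots,r. \tag{3}
$$

Every chain of SPD matrices satisfying (3) arises from such a matrix $A$.

For $r=2$ and $1<K<\kappa$, the class $\mathcal S(\kappa,K)$ is defined by

$$
P\preceq I,\qquad S\succeq\kappa^{-1}I,\qquad P\preceq KS. \tag{4}
$$

It contains $\mathcal C(\kappa/K,K)$, but it allows the condition number of $P$ to be as large as $\kappa$.

A *forward product of level $i$* maps a vector $v$ to $(A_1v,\dots,A_iv)$. A *transposed product* maps $w$ to $A_i^Tw$ for some $i$.

A *method with budget* $N_1\ge\dots\ge N_r\ge0$ is a deterministic procedure that knows the class, the block sizes and $b$, and learns about $A$ only through these products. Whatever answers it receives, it makes at most $N_i$ forward products of level $i$ or higher. Thus $N_i$ bounds the number of multiplications by $A_i$. Transposed products are free, provided that their number has a bound independent of the problem and its dimension. All other computations are exact and unrestricted.

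Both the vectors and the levels may depend on earlier answers. We call the sequence of levels the *schedule*. The *error* of a method on a class is the supremum of $\|x-x^*\|_S/\|x^*\|_S$ over its problems with $x^*\ne0$, where $x$ is the output.

The model includes flexible GMRES with inner conjugate gradients and any stopping rule based on the computed vectors. A method that multiplies by the blocks separately, $m_i$ times by $A_i$, is covered with $N_i=m_i+\dots+m_r$.

### 2.2. The nested Chebyshev preconditioner

For $K>1$ and $0\le\gamma\le\infty$, define

$$
\Phi_K(\gamma)=2\operatorname{artanh}\Big(K^{-1/2}\tanh\frac\gamma2\Big),\qquad g(K)=\Phi_K(\infty)=\ln\frac{\sqrt K+1}{\sqrt K-1}.
$$

We have $\Phi_K(0)=0$, $\Phi_K\circ\Phi_{K'}=\Phi_{KK'}$, and

$$
\Phi_K'(\gamma)=\frac{K^{-1/2}}{1+(1-K^{-1})\sinh^2(\gamma/2)} .
$$

Hence $\Phi_K$ is increasing and concave, and $k\,\Phi_K(\Gamma/k)$ is nondecreasing in both $k>0$ and $\Gamma$.

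Given a budget, put $k_i=N_i+1$ and $k_{r+1}=1$, and define

$$
\Gamma_0=\infty,\qquad \Gamma_i=k_i\,\Phi_{K_i}(\Gamma_{i-1}/k_i),\quad i=1,\dots,r. \tag{5}
$$

We need the standard Chebyshev estimate in the following form.

**Lemma 2.1.** *Let $B$ and $X$ be SPD with $\sigma(BX)\subset[\tanh^2(\gamma/2),1]$, where $0<\gamma<\infty$. For an integer $d\ge1$, define the polynomial $f_{d,\gamma}$ by*

$$
t\,f_{d,\gamma}(t)=\frac{\cosh d\gamma-T_d\big(\cosh\gamma-(1+\cosh\gamma)t\big)}{1+\cosh d\gamma}.
$$

*Then $B'=f_{d,\gamma}(BX)B$ is SPD, and*

$$
\sigma(B'X)\subset[\tanh^2(d\gamma/2),1],\qquad \|I-(1+\operatorname{sech}d\gamma)B'X\|_X\le\operatorname{sech}d\gamma .
$$

*Applying $B'$ takes $d$ applications of $B$ and $d-1$ products with $X$.*

*Proof.* The right-hand side of the definition vanishes at $t=0$, so $f_{d,\gamma}$ is a polynomial of degree $d-1$. On the given interval the argument of $T_d$ lies in $[-1,1]$, and hence $|T_d|\le1$. The matrix $B'$ is symmetric, and $BX$ is self-adjoint in the $X$ inner product. The claims follow from the spectral theorem. ∎

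Suppose that all $d_i=k_i/k_{i+1}$ are integers. The matrices in the next algorithm are applied recursively and are never formed.

**Algorithm 1.** Nested Chebyshev iteration.

1. $B_0:=I$;
2. $B_i:=f_{d_i,\Gamma_i/k_i}(B_{i-1}P_i)B_{i-1}$ for $i=1,\dots,r$;
3. $x:=(1+\operatorname{sech}\Gamma_r)B_rA^THb$.

**Theorem 2.2.** *If $k_{i+1}$ divides $k_i$ for every $i$, then Algorithm 1 has budget $(N_1,\dots,N_r)$, and its error on $\mathcal C(K_1,\dots,K_r)$ is at most $\operatorname{sech}\Gamma_r$.*

*Proof.* We show by induction that

$$
\sigma(B_iP_i)\subset\big[\tanh^2\big(\Gamma_i/(2k_{i+1})\big),\,1\big].
$$

This is clear for $i=0$. If it holds for $i-1$, then (3) and (5) give $\sigma(B_{i-1}P_i)\subset[\tanh^2(\Gamma_i/(2k_i)),1]$. Lemma 2.1 gives the claim for $i$, and for $i=r$ it also gives the error bound.

For $j\le i$, one application of $B_i$ uses $k_j/k_{i+1}-1$ forward products of level at least $j$. This follows by induction from $d_i(k_j/k_i-1)+d_i-1=k_j/k_{i+1}-1$. For $i=r$ the count is $N_j$. ∎

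### 2.3. Choosing the shift

On $\mathcal S(\kappa,K)$, Theorem 2.2 must be used with $K_1=\kappa$. Its guarantee then requires a number of products with $A_1$ of order $\sqrt{K\kappa}$ per digit. A shift removes the factor $\sqrt K$.

Fix an integer $d\ge1$ and an angle $0<\theta<\pi/(2d)$, and put

$$
\alpha=\tan^2\theta,\qquad\varphi=d\theta .
$$

For $\lambda\in[0,1]$, define $\omega\in[\theta,\pi/2]$ by $\lambda+\alpha=(1+\alpha)\sin^2\omega$, and set

$$
U=\cos\varphi\cos d\omega+\sin\varphi\tan\theta\cot\omega\sin d\omega,\qquad \psi_{d,\theta}(\lambda)=\frac{1-U^2}{\lambda}. \tag{6}
$$

The function $U$ is an even or odd polynomial in $\cos\omega$ of degree at most $d$. Hence $U^2$ is a polynomial in $\lambda$ of degree at most $d$. It equals $1$ at $\lambda=0$, so $\psi_{d,\theta}$ is a polynomial of degree at most $d-1$. We use $\psi_{d,\theta}(P)$ in place of the inner solve with $\hat P$.

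**Theorem 2.3.** *For every problem in $\mathcal S(\kappa,K)$, the matrix $B=\psi_{d,\theta}(P)$ is SPD and*

$$
S\preceq P\preceq B^{-1}\preceq\frac{\alpha I+P}{(1+\alpha)\sin^2\varphi}\preceq\chi_d(\theta)S,\qquad 
\chi_d(\theta)=\frac{K\cos^2\theta+\kappa\sin^2\theta}{\sin^2d\theta}. \tag{7}
$$

*Consequently, $k$ Chebyshev steps preconditioned by $B$ have budget $(kd-1,k-1)$ and error at most $\operatorname{sech}\big(k\,g(\chi_d(\theta))\big)$.*

*Proof.* The Cauchy–Schwarz inequality gives $U^2\le\cos^2\varphi+\alpha\sin^2\varphi\cot^2\omega$. Since $\cot^2\omega=(1-\lambda)/(\lambda+\alpha)$, we obtain

$$
\frac{(1+\alpha)\sin^2\varphi}{\lambda+\alpha}\le\psi_{d,\theta}(\lambda)\le\frac1\lambda,\qquad0<\lambda\le1 .
$$

By (4), $\alpha I+P\preceq(K+\alpha\kappa)S$. This proves (7). Now apply Lemma 2.1 with $X=S$, $\gamma=g(\chi_d(\theta))$, and $k$ in place of $d$. ∎

Let $\chi_d=\inf_\theta\chi_d(\theta)$, and note that $\chi_d\ge K$. For $d=1$ we have $\psi_{1,\theta}=1$ and $\chi_1=\kappa$. For $d\ge2$, the function $\chi_d(\theta)$ tends to infinity at $0$ and has a positive derivative at $\pi/(2d)$. Its minimum is therefore attained at an interior point, where

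$$
(\kappa-K)\tan\theta\tan d\theta=d\,(K+\kappa\tan^2\theta). \tag{8}
$$

We choose the shift $\alpha=\tan^2\theta$ given by this minimizer.

## 3. Lower bounds for arbitrary methods

The hard problems are assembled from quadratic forms on intervals of indices. For integers $s<t$, a *cell* on $[s,t]$ with *weight* $Z>0$ and *length* $\gamma\in(0,\infty)$ is a positive definite form $F(x_s,\dots,x_t)$ such that

$$
\min_{x_{s+1},\dots,x_{t-1}}F=\frac Z2\Big[\tanh\frac\gamma2\,(x_s+x_t)^2+\coth\frac\gamma2\,(x_s-x_t)^2\Big]. \tag{9}
$$

We identify a form with its symmetric matrix. Part (i) of the next lemma is the familiar rule for joining transmission lines of equal impedance.

**Lemma 3.1.** *Cells have the following properties.*

*(i) The sum of cells on $[s,t]$ and $[t,t']$ with a common weight is a cell on $[s,t']$ with that weight, and their lengths add.*

*(ii) If $F$ satisfies (9) and $K>1$, then*

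$$
F'=F-\Big(1-\frac1K\Big)\frac Z2\tanh\frac\gamma2\,(x_s+x_t)^2 \tag{10}
$$

*is a cell with weight $Z/\sqrt K$ and length $\Phi_K(\gamma)$. Moreover, $K^{-1}F\preceq F'\preceq F$.*

*(iii) If $F$ satisfies (9), $D$ is a positive diagonal matrix, and $G=(DFD)^{-1}$, then $G_{st}/\sqrt{G_{ss}G_{tt}}=\operatorname{sech}\gamma$.*

*Proof.* (i) The right-hand side of (9) is the minimum of $Z\int_0^\gamma(y'^2+y^2)$ subject to $y(0)=x_s$ and $y(\gamma)=x_t$, as one checks by solving $y''=y$. Minimizing over the shared end value joins the two intervals.

(ii) By (9), the subtracted term is at most $(1-K^{-1})F$, which gives the inequalities. The term involves only the end values. It therefore divides the first coefficient in (9) by $K$ and leaves the second unchanged. This gives the stated weight and length.

(iii) The ratio does not depend on $D$. The corner entries of $F^{-1}$ form the inverse of the Schur complement (9), namely

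$$
\left[\frac Z{\sinh\gamma}\begin{pmatrix}\cosh\gamma&-1\\-1&\cosh\gamma\end{pmatrix}\right]^{-1}
=\frac1{Z\sinh\gamma}\begin{pmatrix}\cosh\gamma&1\\1&\cosh\gamma\end{pmatrix}. \qquad ∎
$$

By appending unused products of level 1, we may assume that a method makes exactly $N_1$ forward products. We denote its schedule by $(i_1,\dots,i_{N_1})$.

**Lemma 3.2.** *Consider a method on one of the classes (3) or (4). Suppose that each schedule it can use is assigned lower triangular blocks $\bar A_1,\dots,\bar A_r$ in that class, with rows and columns indexed by $0,\dots,k_1$, such that:*

*(a) for $0\le t\le N_1$, row $t$ of each block depends only on $i_1,\dots,i_t$;*

*(b) if $i\le i_t$, then the entries of $\bar A_i$ with row index greater than $t$ and column index less than $t$ vanish;*

*(c) the corresponding matrix $\bar S$ equals $DFD$, where $D$ is positive diagonal and $F$ is a cell on $[0,k_1]$ of length at most $\Gamma$.*

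*Then the error of the method is at least $\operatorname{sech}\Gamma$.*

*Proof.* Let $J$ exceed the total number of forward and transposed products. Append $J$ spare indices, replacing $\bar A_1$ by $\bar A_1\oplus I_J$ and every other block by $\bar A_i\oplus0_J$. While the method runs, we construct orthogonal matrices $V,U_1,\dots,U_r$. The final problem is

$$
A_i=U_i\bar A_iV^T,\qquad b=(U_1e_0;0;\dots;0).
$$

It belongs to the given class.

To *open* an index means to fix that column in each of the $r+1$ orthogonal matrices, as a unit vector orthogonal to the columns fixed earlier. First open index $0$, which fixes $b$.

Whenever the method submits a vector, for a product or as its output, open a spare index. Choose the new column so that the submitted vector lies in the span of the fixed columns of the relevant matrix. This matrix is $U_i$ for a product with $A_i^T$, and $V$ otherwise. If the request is the $t$th forward product, open index $t$ afterwards.

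Let $v$ be the argument of the $t$th forward product. However $V$ is completed, $V^Tv$ vanishes at the indices $t,\dots,k_1$ and at the unopened spare indices. For $i\le i_t$, condition (b) shows that $\bar A_iV^Tv$ is supported on the open indices. By (a), its entries are already determined.

Now consider a product $A_i^Tw$ requested after $t$ forward products. The vector $U_i^Tw$ is supported on the open indices. By triangularity, so is $\bar A_i^TU_i^Tw$. Apart from the spare indices, this vector involves only rows $0,\dots,t$ of $\bar A_i$, so it too is determined.

Thus every request has an answer that is consistent with all later choices. After the output $x$ is submitted, complete the orthogonal matrices arbitrarily.

In the coordinates given by $V$, the output satisfies $x_{k_1}=0$, and $A^THb=\beta e_0$ with $\beta=(\bar A_1)_{00}\ne0$. Write $G=S^{-1}$ in these coordinates. The Cauchy–Schwarz inequality gives

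$$
|\beta\,G_{0k_1}|=|e_{k_1}^T(x-x^*)|\le\sqrt{G_{k_1k_1}}\;\|x-x^*\|_S .
$$

Since $\|x^*\|_S=|\beta|\sqrt{G_{00}}$, Lemma 3.1(iii) completes the proof. ∎

**Theorem 3.3.** *Let $K_1,\dots,K_r>1$, and let $\Gamma_r$ be given by (5). Every method with budget $(N_1,\dots,N_r)$ has error at least $\operatorname{sech}\Gamma_r$ on $\mathcal C(K_1,\dots,K_r)$. If $N_{i+1}+1$ divides $N_i+1$ for $1\le i<r$, then the least possible error equals $\operatorname{sech}\Gamma_r$, and Algorithm 1 attains it.*

*Proof.* By Theorem 2.2, only the lower bound remains to be proved.

Given a schedule, the *marks of level $i$* are $0$, $k_1$, and all $t$ with $i_t\ge i$. Every index is a mark of level 1, and every mark of level $i\ge2$ is also a mark of level $i-1$. The marks of level $i$ divide $[0,k_1]$ into at most $k_i$ intervals. We place a cell on each of them.

On $[t-1,t]$, the cell of level 1 is

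$$
\tfrac14\big[K_1^{-1}(x_{t-1}+x_t)^2+(x_{t-1}-x_t)^2\big].
$$

Its weight is $1/(2\sqrt{K_1})$ and its length is $g(K_1)$.

For consecutive marks $s<t$ of level $i\ge2$, add the cells of level $i-1$ contained in $[s,t]$, and apply (10) with $K=K_i$. By Lemma 3.1 and induction, the result is a cell of weight $1/(2\sqrt{K_1\cdots K_i})$. This weight is the same on every interval, whatever its size, so the cells can be joined again at the next level.

Let $F_i$ be the sum of the cells of level $i$, and let $M=\operatorname{diag}(\frac12,1,\dots,1,\frac12)$. Summing the inequalities for the individual cells gives

$$
K_1^{-1}M\preceq F_1\preceq M,\qquad K_i^{-1}F_{i-1}\preceq F_i\preceq F_{i-1}\quad(i\ge2).
$$

Thus the matrices $\bar P_i=M^{-1/2}F_iM^{-1/2}$ satisfy (3).

The matrix $\bar P_1$ is tridiagonal and does not depend on the schedule. Cholesky factorization in reverse order gives $\bar P_1=\bar A_1^T\bar A_1$ with $\bar A_1$ lower bidiagonal.

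For $i\ge2$, let $\rho^2(x_s+x_t)^2$ be the term subtracted on the interval $[s,t]$ of level $i$. Take $\rho(e_s+e_t)^TM^{-1/2}$ as row $t$ of $\bar A_i$, and set the remaining rows to zero. Then $\bar A_i$ is lower triangular and $\bar A_i^T\bar A_i=\bar P_{i-1}-\bar P_i$.

The number $\rho$ depends only on the marks up to $t$, which proves condition (a) of Lemma 3.2. No interval of level $i$ has a mark of level $i$ in its interior, which proves (b).

Finally, let $L_i$ be the length of the cell $F_i$, so that $L_1=k_1g(K_1)=\Gamma_1$. For $i\ge2$ we have $L_i=\sum_j\Phi_{K_i}(\gamma_j)$, where there are at most $k_i$ terms and $\sum_j\gamma_j=L_{i-1}$. Add zero terms until there are $k_i$ of them. Concavity and induction then give

$$
L_i\le k_i\Phi_{K_i}(L_{i-1}/k_i)\le\Gamma_i .
$$

Hence (c) holds with $\Gamma=\Gamma_r$, and Lemma 3.2 applies. ∎

For two blocks, the divisibility assumption can be removed at the cost of a factor 2 in the error.

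**Corollary 3.4.** *Let $r=2$. Write $k_1=dk_2+j$ with $0\le j<k_2$, and put*

$$
\ell(d)=\Phi_{K_2}\big(d\,g(K_1)\big),\qquad\Gamma=(k_2-j)\ell(d)+j\ell(d+1).
$$

*(i) The least error on $\mathcal C(K_1,K_2)$ with budget $(N_1,N_2)$ lies between $\operatorname{sech}\Gamma$ and $2\operatorname{sech}\Gamma$.*

*(ii) Let a product with $A_i$ cost $a_i>0$. As $\varepsilon\to0$, the least cost $a_1N_1+a_2N_2$ of a budget that permits error $\varepsilon$ is asymptotic to $W\ln(1/\varepsilon)$, where*

$$
W=\min_{d=1,2,\dots}\frac{a_1d+a_2}{\ell(d)}.
$$

*Proof.* (i) In the preceding proof, $L_2$ is a sum of $k_2$ values of $\ell$ at nonnegative integers with total $k_1$. By concavity, the sum is largest when these integers differ by at most one. Thus $L_2\le\Gamma$.

If $j=0$, Theorem 2.2 gives the upper bound. Otherwise, run Algorithm 1 with $(d_1,d_2)=(d,k_2-j)$, compute the residual of the normal equations, and run it on that residual with $(d_1,d_2)=(d+1,j)$. This uses exactly the budget. The bound follows from $\operatorname{sech}u\operatorname{sech}v\le2\operatorname{sech}(u+v)$.

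(ii) We have $a_1k_1+a_2k_2\ge W\Gamma$, with equality when $k_1/k_2$ is a minimizing integer $d$. Now use (i). ∎

We next show that the constant $\chi_d$ of Section 2.3 is nearly best possible.

**Theorem 3.5.** *Let $4\le K<\kappa$. Consider a method whose schedule is fixed in advance, with $N_1$ forward products and with those of level 2 at positions $t_1<\dots<t_m$. Let $d_1,\dots,d_{m+1}$ be the gaps in the sequence $0,t_1,\dots,t_m,N_1+1$. Then its error on $\mathcal S(\kappa,K)$ is at least*

$$
\operatorname{sech}\Big(\sum_{j=1}^{m+1}g\big((1-K^{-1/2})\chi_{d_j}\big)\Big).
$$

*Proof.* Put $\tau=K^{-1/2}$. For each $d\ge1$ we construct SPD matrices $M,P,S$ on $[0,d]$ with the following properties:

- $M$ is diagonal, $P$ is tridiagonal, and $P-S$ has rank at most one;
- $\kappa^{-1}M\preceq S\preceq P\preceq M$ and $P\preceq KS$;
- $S$ is a cell of length at most $g((1-\tau)\chi_d)$.

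These matrices suffice. Multiply each triple by a constant so that its cell has weight 1, place the triples on the successive gaps, and add them. Then scale symmetrically so that the total diagonal matrix becomes $I$. The resulting pair satisfies (4). As before, take a lower bidiagonal factor for $\bar A_1$, and give $\bar A_2$ one row for each gap, indexed by its right end. Condition (b) of Lemma 3.2 holds because each such row is supported on its gap. Condition (a) is automatic, since there is only one schedule, and (c) follows from Lemma 3.1(i).

For the construction, define

$$
R_\pm=\frac14\sum_{t=1}^d(x_{t-1}\pm x_t)^2 .
$$

If $d=1$, take $M=R_-+R_+$ and $P=S=R_-+\kappa^{-1}R_+$. The length of this cell is $g(\kappa)=g(\chi_1)$, as required.

Let $d\ge2$. Take the minimizer $\theta$ in (8), with $\alpha=\tan^2\theta$ and $\varphi=d\theta$. Put $h=\frac12\tan\theta\tan\varphi$ and

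$$
M=R_-+R_++h(x_0^2+x_d^2),\qquad X=R_--\alpha R_++h(x_0^2+x_d^2).
$$

Then $M$ is diagonal and $X\preceq M$. For the vectors with entries $u_t=\cos((2t-d)\theta)$ and $v_t=\sin((2t-d)\theta)$, the addition formulas give

$$
Xu=0,\qquad Xv=\frac{\tan\theta}{2\cos\varphi}(e_d-e_0). \tag{11}
$$

The vector $u$ is positive and the off-diagonal entries of $X$ are nonpositive, so $X\succeq0$. By (11), the minimum of $x^TXx$ subject to $x_0=-1$ and $x_d=1$ is attained at $v/\sin\varphi$. It equals

$$
E=\frac{\tan\theta}{\sin\varphi\cos\varphi}.
$$

Let $\mathbf 1$ be the vector of ones. We have $\mathbf 1^TM\mathbf 1=2h+d$ and $\mathbf 1^TX\mathbf 1=2h-\alpha d$. Equation (8) says that

$$
\eta:=\frac{\mathbf 1^TM\mathbf 1}{\kappa}=\frac{\mathbf 1^TX\mathbf 1}{K}.
$$

It follows that $(K+\alpha\kappa)\eta=2h(1+\alpha)$, and hence

$$
\frac E\eta=\frac{K+\alpha\kappa}{(1+\alpha)\sin^2\varphi}=\chi_d. \tag{12}
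$$

Now set $P=X+(\sqrt K/\kappa)(M-X)$. Then

$$
X\preceq P\preceq M,\qquad\kappa^{-1}M\preceq\tau P,\qquad K\eta\le\mathbf 1^TP\mathbf 1\le(1+\tau)K\eta. \tag{13}
$$

Write each vector as $x=c\mathbf 1+w$ with $w^TP\mathbf 1=0$, and define

$$
x^TSx=\frac{c^2\eta}{1-\tau}+w^TPw .
$$

The difference $P-S$ has rank at most one. Since $1+\tau\le(1-\tau)^{-1}\le K$, the last part of (13) gives $K^{-1}P\preceq S\preceq P$. Convexity and the middle part of (13) give

$$
\frac{x^TMx}{\kappa}\le\frac{c^2\,\mathbf 1^TM\mathbf 1}{\kappa(1-\tau)}+\frac{w^TMw}{\kappa\tau}\le x^TSx .
$$

It remains to bound the length. The form $S$ is invariant under reversal of the indices. Its minimum over the interior variables therefore has the form

$$
\tfrac14E_+(x_0+x_d)^2+\tfrac14E_-(x_0-x_d)^2,\qquad E_\pm>0 .
$$

Testing with $\mathbf 1$ shows that $E_+\le\eta/(1-\tau)$. The minimizer with end values $-1$ and $1$ is odd under reversal. On odd vectors the forms $S$ and $P$ agree, and $P\succeq X$, so $E_-\ge E$. By (12),

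$$
\frac{E_-}{E_+}\ge(1-\tau)\chi_d\ge K-\sqrt K>1 .
$$

Thus $S$ is a cell of length $g(E_-/E_+)\le g((1-\tau)\chi_d)$. ∎

For equal gaps, this lower bound and the upper bound of Theorem 2.3 differ only by the factor $1-K^{-1/2}$ multiplying $\chi_d$.

## 4. The cost of simultaneous optimality

Fix an accuracy $0<\varepsilon<1$, and put $\Lambda=\operatorname{arcosh}(1/\varepsilon)$. We first minimize a single count $N_i$ on $\mathcal C(K_1,\dots,K_r)$.

Since $k_j\le k_i$ for $j\ge i$, the properties of $\Phi$ give $\Gamma_r\le k_i\,g(K_i\cdots K_r)$. This value is approached by taking $k_i=\dots=k_r$ and letting $k_1=\dots=k_{i-1}$ be a large multiple of $k_i$. By Theorem 3.3, the least $N_i$ that permits error $\varepsilon$ is within one of $\Lambda/g(K_i\cdots K_r)$. For large condition numbers, it is asymptotic to

$$
N_i^*=\tfrac12\Lambda\sqrt{K_i\cdots K_r}.
$$

The next result describes how closely these minima can be approached together. Define

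$$
c_1=1,\qquad c_{r+1}=\coth(1/c_r).
$$

**Corollary 4.1.** *Fix $r$ and $\varepsilon$. Let all $K_i\to\infty$, and let $N_i/N_i^*\to C_i\in(0,\infty)$. Then the least error on $\mathcal C(K_1,\dots,K_r)$ tends to $\operatorname{sech}(\Lambda w_r)$, where*

$$
w_1=C_1,\qquad w_i=C_i\tanh(w_{i-1}/C_i).
$$

*In particular:*

*(i) the limit is at most $\varepsilon$ if $\sum_iC_i^{-2}\le1$, and only if $\sum_iC_i^{-2}\le3/2$;*

*(ii) if all $C_i$ equal $C$, the limit is at most $\varepsilon$ exactly when $C\ge c_r$. Moreover, $\sqrt{2r/3}\le c_r\le\sqrt r$, and $c_r\sim\sqrt{2r/3}$ as $r\to\infty$.*

*Proof.* Induction in (5), using $\operatorname{artanh}t\sim t$, gives $\Gamma_i/(\Lambda\sqrt{K_{i+1}\cdots K_r})\to w_i$. To meet the divisibility condition, round $k_{r-1},\dots,k_1$ down in turn to a multiple of the following number. Since $k_i/k_{i+1}\to\infty$, this does not change the limits. Theorem 3.3 proves the first assertion.

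For $\xi>0$ we have

$$
\tfrac23\le\coth^2\xi-\xi^{-2}\le1, \tag{14}
$$

and the middle expression tends to $2/3$ as $\xi\to0$. The upper bound is equivalent to $\sinh\xi\ge\xi$. For the lower bound, differentiate $\coth\xi-\xi^{-1}=\sum_{j\ge1}2\xi/(\xi^2+\pi^2j^2)$ to obtain $\xi^{-2}-\sinh^{-2}\xi\le\sum_j2/(\pi j)^2=1/3$.

By (14), $w_i^{-2}-w_{i-1}^{-2}$ lies between $\frac23C_i^{-2}$ and $C_i^{-2}$. Summation proves (i). If all $C_i=C$, then $w_i=C/c_i$. The increments $c_{i+1}^2-c_i^2$ lie in $[2/3,1]$ and tend to $2/3$, which proves (ii). ∎

In this limit $N_{i+1}/N_i\to0$, so the same conclusions hold when the products with the blocks are made and counted separately. Thus no constant independent of $r$ makes all the counts simultaneously optimal. The upper bound of order $\sqrt r$ holds without passing to a limit.

**Corollary 4.2.** *If all $K_i\ge4$, then for every $r$ and $\varepsilon$, Algorithm 1 attains error at most $\varepsilon$ on $\mathcal C(K_1,\dots,K_r)$ with a budget satisfying $N_i\le2c_rN_i^*$ for all $i$.*

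*Proof.* For $i=r,\dots,1$, let $k_i$ be the least multiple of $k_{i+1}$ that is at least $c_rN_i^*$. Then $N_i\le c_r\sum_{j\ge i}N_j^*\le2c_rN_i^*$. The monotonicity of $k\Phi_K(\Gamma/k)$ and the inequality $\operatorname{artanh}t\ge t$ give, by induction,

$$
\Gamma_i\ge\Lambda\,\frac{c_r}{c_i}\sqrt{K_{i+1}\cdots K_r}.
$$

Hence $\Gamma_r\ge\Lambda$. ∎

We turn to $\mathcal S(\kappa,K)$. Here the separate minima are asymptotic to

$$
N_1^*=\tfrac12\Lambda\sqrt\kappa,\qquad N_2^*=\tfrac12\Lambda\sqrt K .
$$

These counts are necessary because the class contains $\mathcal C(\kappa/K,K)$. They are attained separately by Theorem 2.3, with $d=1$ and with $d\to\infty$. Define

$$
Y(\xi)=\max_{0\le\varphi\le\pi/2}\frac{\sin\varphi}{\sqrt{1+\varphi^2/\xi^2}}\quad(\xi>0),\qquad Y(0)=0 .
$$

**Corollary 4.3.** *Fix $\varepsilon$. Let $K\to\infty$, $\kappa/K\to\infty$, and $N_i/N_i^*\to C_i\in(0,\infty)$, and put $\xi=C_1/C_2$. Among methods whose schedule is fixed in advance, the least error on $\mathcal S(\kappa,K)$ tends to $\operatorname{sech}(\Lambda C_2Y(\xi))$. The preconditioner (6) attains this limit with*

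$$
d\sim\xi\sqrt{\kappa/K},\qquad\alpha\sim\frac{\varphi^2}{\xi^2}\,\frac K\kappa,
$$

*where $\varphi\in(0,\pi/2)$ is the solution of $\varphi\tan\varphi-\varphi^2=\xi^2$.*

*Proof.* The function $\varphi\tan\varphi-\varphi^2$ increases from $0$ to $\infty$. Differentiation shows that the stated $\varphi$ is the unique maximizer in the definition of $Y$, and that

$$
Y'(\xi)=\cos\varphi\sqrt{\varphi\cot\varphi}.
$$

This derivative decreases from 1 to 0. Since also $0\le Y(\xi)\le\xi$, the function $Y$ is concave on $[0,\infty)$, and $Y(\xi)\sim\xi$ as $\xi\to0$.

For the upper bound, use Theorem 2.3 with $k=k_2$, $d=\lfloor k_1/k_2\rfloor$ and $\theta=\varphi/d$. Then $\chi_d(\theta)\sim K/Y(\xi)^2$, which gives the stated limit.

For the lower bound, put $\delta=\sqrt{K/\kappa}$. We claim that, uniformly in $d\ge1$,

$$
\chi_d^{-1/2}\le(1+o(1))K^{-1/2}Y(d\delta). \tag{15}
$$

If $\theta\le\sqrt\delta$, then $K\cos^2\theta+\kappa\sin^2\theta\ge(1-\delta)K(1+\theta^2/\delta^2)$, which bounds $\chi_d(\theta)^{-1/2}$ as required. If $\sqrt\delta<\theta<\pi/(2d)$, then $d\delta<\pi\sqrt\delta/2$, and $\sin d\theta\le d\sin\theta$ gives $\chi_d(\theta)^{-1/2}\le K^{-1/2}d\delta$. In this case the behavior of $Y$ at zero gives the bound. This proves (15).

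Since $\chi_d\ge K\to\infty$, the sum in Theorem 3.5 is at most $(2+o(1))K^{-1/2}\sum_jY(d_j\delta)$. It has at most $k_2$ terms, and $\sum_jd_j=k_1$. By concavity it is at most

$$
(2+o(1))K^{-1/2}k_2\,Y(\delta k_1/k_2),
$$

which tends to $\Lambda C_2Y(\xi)$. ∎

**Example 4.4.** On $\mathcal C(K_1,K_2)$, the limiting optimal pairs are $(C_1,C_2)=(\xi\coth\xi,\coth\xi)$. They correspond to $d\sim\xi\sqrt{K_1}$ inner steps, which reduce the inner error by the factor $\operatorname{sech}2\xi$. The table evaluates these formulas.

| $\xi$ | Inner error factor | $N_1/N_1^*$ | $N_2/N_2^*$ |
|---|---|---|---|
| 0.5 | 0.648 | 1.082 | 2.164 |
| 1 | 0.266 | 1.313 | 1.313 |
| 2 | 0.037 | 2.075 | 1.037 |
| 3.8 | 0.001 | 3.804 | 1.001 |

An inner accuracy of $10^{-3}$ thus lies far toward one end of the curve. The balanced choice is about $0.27$.

On $\mathcal S(\kappa,K)$, the best common factor for fixed schedules is $1/Y(1)\approx1.668$. It is attained with $d\approx\sqrt{\kappa/K}$ and $\alpha\approx1.23\,K/\kappa$. This shift depends on both blocks and tends to zero relative to $\|A_1\|_2^2$, unlike the choice $\alpha=\|A_1\|_1^2$ of [12]. For adaptive schedules, Corollaries 4.1 and 4.3 place the best common factor between $\coth1$ and $1/Y(1)$.

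These conclusions do not cover the test problems of [12]. Their matrices $S$ have negative diagonal entries and so are not SPD.

## 5. Conclusions

For the classes $\mathcal C(K_1,\dots,K_r)$ and budgets satisfying the divisibility condition, we have determined the exact minimax error of deterministic methods. Adaptive inner tolerances, warm starts and recycling cannot improve on nested Chebyshev iteration in the worst case. For large condition numbers, bringing all $r$ counts close to their separate minima costs exactly the factor $c_r\sim\sqrt{2r/3}$.

When $P$ may be as ill-conditioned as $S$, the shifted polynomial (6) is asymptotically optimal among methods with a fixed schedule, and Corollary 4.3 gives the shift. We have not determined the sharp constant for adaptive schedules on that class. Our lower bounds also do not cover randomized methods or indefinite $S$.
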